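# AN ℓ1 BARRIER FOR NONCONVEX PENALTY METHODS IN SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex penalties are popular in sparse recovery because their global minimizers can be correct where $\ell_1$ minimization is wrong. Algorithms, however, may stop at local minimizers. In this work, we show that the advantage disappears once all local minimizers are taken into account. Consider any sensing matrix on which $\ell_1$ minimization fails, and any penalty that does not increase when entries are shrunk or merged. We prove that there are arbitrarily large sparse signals whose support is entirely missed by a local minimizer. This covers the $\ell_p$, SCAD, MCP, $\ell_1-\ell_2$ and Ky Fan penalties under any tuning, for both vector and group sparsity. We also show that no coercive or monotone penalty of any kind improves on the sharp restricted isometry threshold of $\ell_1$. For the Ky Fan exact penalty, we determine precisely when spurious local minimizers are absent.

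**Index Terms**— sparse recovery, nonconvex penalty, exact penalization, spurious local minima, null space property

## 1. INTRODUCTION

Recovering a sparse signal from few linear measurements is a basic task in signal processing and statistics. The standard tool is the $\ell_1$-norm, whose reach is characterized by the null space property [1]. Many nonconvex penalties have been proposed to go further. Their global minimizers can indeed do so: $2k$ measurements suffice for all $k$-sparse signals of length $n$, whereas $\ell_1$ minimization needs on the order of $k\log(n/k)$.

Since global minimizers are generally out of reach, the local ones matter. Zhao, Liu, So and Ma [2] recently showed that the Ky Fan penalty, with a large enough weight, has exactly the local minimizers of the sparsity-constrained problem. Every local minimizer is then sparse, but it need not be close to the signal. This leads to a question about the whole approach: *is there a sparsity penalty, and a sensing matrix, for which all local minimizers are accurate although $\ell_1$ minimization fails?*

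We answer this question in the negative, for guarantees that hold over all $k$-sparse signals. Our first theorem applies to every sensing matrix and requires neither separability, concavity nor continuity of the penalty. It also bounds the noise amplification from below. Our second theorem drops nearly all assumptions on the penalty and shows that $\ell_1$ is optimal in terms of restricted isometry constants. We then give an exact condition for the Ky Fan penalty, and show by example that the first theorem has no analogue for low-rank matrices.

## 2. BACKGROUND

We treat vector and group sparsity together. A vector $x=(x_1,\dots,x_n)$ has entries $x_i\in\mathbb R^d$, and $|x_i|$ is the Euclidean norm of $x_i$. Vector sparsity is the case $d=1$. Let $|x|=(|x_1|,\dots,|x_n|)$ and $\|x\|_1=\sum_i|x_i|$. Let $\|x\|_{[k]}$ be the sum of the $k$ largest $|x_i|$, and put
$$\psi_k(x)=\|x\|_1-\|x\|_{[k]}.$$
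The vector $x_S$ agrees with $x$ on the index set $S$ and is zero elsewhere.

Given $A\in\mathbb R^{m\times nd}$, we observe
$$y=Ax^*+v, \tag{1}$$
where $x^*$ has at most $k$ nonzero entries and $v$ is noise. A penalty method solves
$$\min_x\; F(x)=L(\|y-Ax\|_2^2)+h(x). \tag{2}$$
Throughout, $L:[0,\infty)\to\mathbb R$ is continuously differentiable and unbounded, with $L'>0$. This includes least squares and the loss $L(t)=\sqrt{t+\epsilon}$, $\epsilon>0$, of [2]. All tuning parameters are absorbed into $h$.

The convex benchmarks are LASSO, where $L(t)=t$ and $h=\lambda\|\cdot\|_1$, and basis pursuit (BP), which minimizes $\|x\|_1$ subject to $Ax=Ax^*$. BP uniquely recovers all $k$-sparse signals if and only if the *null space property* (NSP) holds:
$$\|w\|_{[k]}<\psi_k(w)\quad\text{for all } w\in\ker A\setminus\{0\}. \tag{3}$$
We say that *BP fails* if some $k$-sparse signal is not a minimizer of its BP problem. Equivalently, $\|w\|_{[k]}>\psi_k(w)$ for some $w\in\ker A$. Exact ties aside, this is the negation of (3).

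Nonconvex choices of $h$ include SCAD [3], MCP [4], $\ell_1-\ell_2$ [5], and the Ky Fan penalty $\lambda\psi_k$, also known as the trimmed LASSO [2, 6, 7]. At the level of global minimizers, broad classes of such penalties do at least as well as $\ell_1$ [8, 9]. Guarantees for all local minimizers are also available [10, 11], but they assume restricted strong convexity, under which LASSO already succeeds.

## 3. MAIN RESULTS

We begin by specifying the class of penalties.

### 3.1. A Barrier for Every Sensing Matrix

**Definition 1.** A *sparsity penalty* is a function $h(x)=\phi(|x|)$, where $\phi:\mathbb R^n_+\to[0,\infty]$ is lower semicontinuous, $\phi(0)<\infty$, and the following hold:

- *Shrinking:* $\phi(u')\le\phi(u)$ whenever $0\le u'\le u$.
- *Merging:* $\phi(u-u_ie_i+u_ie_j)\le\phi(u)$ for all $u$ and all $i\ne j$, where $e_i$ is the $i$-th unit vector.

Merging says that one entry of size $a+b$ costs no more than two entries of sizes $a$ and $b$.

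**Lemma 1.** *The following are sparsity penalties.*

(a) *Any sum $\sum_i\phi_0(|x_i|)$ with $\phi_0$ lower semicontinuous, nondecreasing, subadditive and zero at zero. Examples are $\ell_0$, $\ell_p^p$ with $0<p\le1$, SCAD, MCP and the logarithmic penalty.*

(b) *Any $\phi(|x|)$ with $\phi$ continuous, nonnegative, concave and permutation invariant. Examples are $\ell_1-\ell_2$ and $\lambda\psi_k$.*

(c) *The indicator function of the $k$-sparse vectors.*

(d) *Finite sums, maxima and minima of sparsity penalties.*

Our main result is as follows.

**Theorem 1.** *Let $A$ be any matrix and $h$ any sparsity penalty. Suppose that a vector $w$, an index set $S$ and a number $t$ satisfy*
$$0<t<\|w_S\|_1-\|w_{S^c}\|_1 .$$
*Then there is a signal $x^*$ supported in $S$, with $\|x^*\|_1\ge t$, such that problem (2) with noise $v=-Aw$ has a local minimizer $\hat x$ with $\hat x_S=0$.*

The idea is to choose the signal on $S$ that is easiest to imitate with the columns outside $S$. At the best imitation, the vector $w$ forces some false column to correlate with the residual more strongly than every true column. By merging, any small mass placed on $S$ is better placed on that false column. The proof is in Appendix 6.2.

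To state the consequences, let $E_h(\rho)$ be the supremum of $\|\hat x-x^*\|_1$ over all $k$-sparse $x^*$, all $\|v\|_2\le\rho$, and all local minimizers $\hat x$ of (2). Define
$$\kappa=\sup\{\|w\|_{[k]}-\psi_k(w):\ \|Aw\|_2\le1\}.$$
Up to normalization, $1/\kappa$ is the compatibility constant that governs the prediction error of LASSO [12], minimized over supports.

**Corollary 1.** *For every matrix $A$ and every sparsity penalty $h$:*

(a) *If BP fails, then $E_h(0)=\infty$. Conversely, if the NSP holds, then LASSO has $E_h(0)<\infty$.*

(b) *$E_h(\rho)\ge\kappa\rho$ for all $\rho>0$.*

(c) *If $d=1$, $k$ is even and $E_h(0)<\infty$, then $m\ge\frac{k}{2\ln 9}\ln\frac{n}{2k}$.*

Thus, apart from exact ties in (3), **the matrices on which some sparsity penalty has uniformly bounded error at all local minimizers are exactly those on which $\ell_1$ minimization succeeds.** This remains true when $h$ is tuned with full knowledge of $A$.

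### 3.2. A Barrier for Arbitrary Penalties

Theorem 1 needs some restriction on $h$, since a weighted $\ell_1$-norm can compensate for badly scaled columns. The restriction can be almost entirely removed when one penalty must serve a class of matrices. Recall that $\delta_s(A)$ is the smallest $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $s$-sparse $x$. Cai and Zhang [13] proved that, for $\alpha\ge4/3$, the condition
$$\delta_{\lceil\alpha k\rceil}(A)<\sqrt{1-1/\alpha} \tag{4}$$
implies the NSP. For $\alpha=2$, it reads $\delta_{2k}<1/\sqrt2$.

**Theorem 2.** *Let $d=1$, $\alpha\ge4/3$ and $\delta>\sqrt{1-1/\alpha}$. Let $k$ be sufficiently large in terms of $\alpha$ and $\delta$, and let $n\ge2\alpha k$ and $M>0$. Let $h:\mathbb R^n\to[0,\infty)$ be any lower semicontinuous function that is either coercive or a nondecreasing function of $|x|$.*

*Then there are a matrix $A$ with $\delta_{\lceil\alpha k\rceil}(A)<\delta$ and a signal $x^*$ with $k$ nonzero entries, all equal to $M$, such that (2) with $v=0$ has a local minimizer $\hat x$ satisfying*
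$$\|\hat x-x^*\|_2\ge0.7\,\|x^*\|_2 .$$
*The same statement holds for the problem $\min\{h(x):Ax=Ax^*\}$.*

Here $h$ needs no symmetry, and it may depend on the amplitude $M$. In particular, the theorem applies to learned penalties.

### 3.3. Related Work

The closest result is that of Zhang, Wainwright and Jordan [14]. They construct a particular design on which coordinate-separable penalties have local minimizers with a slow prediction rate under Gaussian noise. Theorem 1 concerns estimation error in the worst case, and it applies to every design and to nonseparable penalties.

Some special cases were known. For $\ell_p$ with $p<1$, every basic feasible solution is a local minimizer [15]. For penalties that are linear near zero, such as SCAD, exact recovery requires the NSP [9]. The latter fact comes from signals too small to feel the nonconvexity, whereas the signals in Corollary 1(a) are arbitrarily large. Subadditivity of scalar sparseness measures, which merging generalizes, was used for global minimizers in [8].

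The matrices in Theorem 2 are perturbations of those of Davies and Gribonval [16] and Cai and Zhang [13]. The former also showed that reweighted $\ell_1$ can fail near $\delta_{2k}=1/\sqrt2$. Optimality of $\ell_1$ among *convex* regularizers is studied in [17]. Our new ingredient is a cycle argument that handles arbitrary functions.

Our results concern guarantees over all sparse signals. They do not exclude gains for a signal that is independent of a random matrix, as obtained by message passing in [18]. Nor do they assert that a given algorithm reaches the bad minimizer.

### 3.4. Smooth Penalties and the Ky Fan Penalty

More can be said for specific penalties. Let $d=1$. Call a sparsity penalty *smooth* if $\phi$ is continuously differentiable on $\mathbb R^n_+$ and $\partial_i\phi(u)>0$ whenever $u_i=0$. SCAD, MCP and the logarithmic penalty are smooth in this sense.

**Proposition 1.** *Suppose that BP fails and that $h$ is a smooth sparsity penalty.*

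(a) *There are arbitrarily large $k$-sparse signals $x^*$ for which $\min\{h(x):Ax=Ax^*\}$ has a local minimizer that vanishes on the support of $x^*$.*

(b) *Every rule that assigns to each $k$-sparse $x^*$ a critical point of (2), with $v=0$, is discontinuous or has unbounded error.*

Part (b) applies to any initialization or annealing scheme that returns critical points. On these matrices, the continuity sought by Fan and Li [3] is incompatible with bounded error.

For the Ky Fan penalty, we consider the formulation of [2] with $\epsilon=0$:
$$\min_x\ \|Ax^*-Ax\|_2+\lambda\psi_k(x),\qquad\lambda>0. \tag{5}$$

**Proposition 2.** *Let $n\ge2k$, and suppose that deleting any $k$ columns leaves the range of $A$ unchanged. Then every $k$-sparse $x^*$ is the only local minimizer of (5) if and only if*
$$\lambda\big(\|z\|_{[k]}-\psi_{2k}(z)\big)<\|Az\|_2\quad\text{for all } z\neq0. \tag{6}$$

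On $\ker A$, condition (6) is stronger than the NSP, since $\psi_{2k}$ replaces $\psi_k$. Moreover, taking $z$ to be the indicator of $k$ indices gives $\lambda<\|A\|_2/\sqrt k$. For such matrices, spurious local minimizers therefore occur throughout the range $\lambda>\|A\|_2$ in which [2] establishes exactness. This supports their practice of starting from a small $\lambda$.

## 4. EXAMPLES

**Super-resolution.** Let $A$ compute the $m=2f+1$ real Fourier coefficients of degree at most $f$ of a signal on $n$ equispaced points of $[0,2\pi)$. Assume $n>2\pi f$. Any $m$ columns are independent, so global minimization of (5) recovers all $k$-sparse signals for $k\le f$.

On the other hand, BP fails already for $k=2$. If $e_1-e_2$ were a BP minimizer, duality would give a trigonometric polynomial $q$ of degree at most $f$ with $|q|\le1$ on the grid and with values $1$ and $-1$ at adjacent points. Bernstein's inequality $\|q'\|_\infty\le f\|q\|_\infty$ gives $\|q\|_\infty\le(1-\pi f/n)^{-1}<2$. It also gives $2\le(2\pi f/n)\|q\|_\infty<2$, a contradiction. By Theorem 1, *every* sparsity penalty therefore has local minimizers that entirely miss arbitrarily large 2-sparse signals.

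**Low-rank matrices.** Exact penalization works in the same way for sparsity and for rank [2]. Theorem 1, however, does not carry over. For $X\in\mathbb R^{n\times n}$ with singular value vector $\sigma(X)$, define
$$\mathcal B(X)=D^{-1}X-\tfrac1n\operatorname{tr}(D^{-1}X)\,I,\qquad D=\operatorname{diag}(n,1,\dots,1).$$

**Proposition 3.** *Let $n>4k$, $\lambda>1$ and $\epsilon>0$. Nuclear norm minimization with the operator $\mathcal B$ fails for a rank-one signal. Yet every $X^*$ of rank at most $k$ is the only local minimizer of*
$$\sqrt{\|\mathcal B(X-X^*)\|_F^2+\epsilon}+\lambda\psi_k(\sigma(X)).$$

Related separations between factorized and semidefinite methods appear in [19].

## 5. CONCLUSION

We have shown that no sparsity penalty can extend the uniform recovery range of $\ell_1$ minimization without creating spurious local minimizers, on any sensing matrix and apart from exact ties. In terms of restricted isometry constants, the same holds for every coercive or monotone penalty. A better guarantee must therefore restrict the signals or track which local minimizer the algorithm selects. Whether Theorem 1 has an analogue under nonnegativity constraints remains open.

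## 6. APPENDIX

### 6.1. Proof of Lemma 1

Parts (a), (c) and (d) follow directly from the definition. For (b), a concave function on a half-line that is bounded below is nondecreasing, which gives shrinking. Next, let $u'=u-u_ie_i+u_ie_j$, and let $u''$ be $u'$ with entries $i$ and $j$ swapped. Then $u$ is a convex combination of $u'$ and $u''$, and $\phi(u')=\phi(u'')$. Concavity gives $\phi(u)\ge\phi(u')$. ∎

### 6.2. Proof of Theorem 1

Put $T=\|w_S\|_1-\|w_{S^c}\|_1$. Let $s_i=w_i/|w_i|$ if $i\in S$ and $w_i\ne0$, and let $s_i=0$ otherwise. For $\tau\in[t,T]$, define
$$G(z)=L(\|A(z-w)\|_2^2)+h(z_{S^c}),\qquad V(\tau)=\inf\{G(z):\langle s,z\rangle\ge\tau\}. \tag{7}$$
The point $w_S$ is feasible, so $V(\tau)\le G(w_S)<\infty$.

*Step 1: the infimum is attained.* Take a minimizing sequence $z^\ell$. Then $Az^\ell$ is bounded. After passing to a subsequence, each entry either converges or tends to infinity in magnitude. Let $B$ be the set of divergent entries. Consider the following system in a vector $\zeta$ supported in $B$:
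$$A\zeta=Az^\ell_B,\qquad \langle s,\zeta\rangle\ge\tau-\langle s,z^\ell_{B^c}\rangle .$$
It is consistent, its coefficients do not depend on $\ell$, and its right-hand sides are bounded. By Hoffman's bound [20], the distance from the origin to its solution set is at most a fixed multiple of the violation at the origin. Hence it has bounded solutions $\zeta^\ell$.

For large $\ell$, replacing $z^\ell_B$ by $\zeta^\ell$ only shrinks magnitudes, so it does not increase $G$. We obtain a bounded minimizing sequence, and lower semicontinuity yields a minimizer.

*Step 2: the value function.* Clearly $V$ is nondecreasing. Let $z$ be optimal at $\tau$, and put $r=A(z-w)$. The point $z+(\tau'-\tau)s/\|s\|_2^2$ is feasible at $\tau'$ and has the same entries off $S$. Thus
$$V(\tau')-V(\tau)\le L\Big(\big\|r+(\tau'-\tau)As/\|s\|_2^2\big\|_2^2\Big)-L(\|r\|_2^2). \tag{8}$$
Since $L(\|r\|_2^2)\le G(w_S)$, the residual $r$ is bounded uniformly in $\tau$. Therefore $V$ is Lipschitz on $[t,T]$.

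We will choose $\tau$ and an optimal $z$, and then set $x^*=z_S$ and $\hat x=-z_{S^c}$. This gives $\hat x_S=0$ and $\|x^*\|_1\ge\langle s,z\rangle\ge t$. With $y=Ax^*-Aw$, shrinking implies
$$F(x)\ge G(x^*-x),\quad\text{with equality if } x_S=0. \tag{9}$$
In particular, $F(\hat x)=V(\tau)$.

Suppose first that $V$ is constant, and choose $\tau=T$. For $x$ near $\hat x$, we have $\langle s,x^*-x\rangle\ge t$. Then (9) gives $F(x)\ge V(t)=F(\hat x)$, and we are done. Otherwise, since $V$ is Lipschitz and nondecreasing, we can choose $\tau\in(t,T)$ at which $V'(\tau)$ exists and is positive.

*Step 3: a false column has the largest correlation.* Put $g=A^\top r$ and $\mu=\max_{j\notin S}|g_j|$, with $\mu=0$ if $S^c$ is empty. With $z_{S^c}$ fixed, $z_S$ minimizes $\|A(z-w)\|_2^2$ over a half-space. Hence $g_S=\gamma s$ for some multiplier $\gamma\ge0$. By (8),
$$0<V'(\tau)\le2L'(\|r\|_2^2)\,\gamma .$$
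So $\gamma>0$, and complementary slackness gives $\langle s,z\rangle=\tau$.

Scaling $z_{S^c}$ down preserves feasibility and does not increase $h$. By optimality, it cannot decrease the residual norm, so $\langle g,z_{S^c}\rangle\le0$. Using $\tau<T$, we obtain
$$0\le\|r\|_2^2=\langle g,z-w\rangle\le\gamma(\tau-\|w_S\|_1)+\mu\|w_{S^c}\|_1<(\mu-\gamma)\|w_{S^c}\|_1 .$$
Therefore $\mu>\gamma$.

*Step 4: local minimality.* Choose $j\notin S$ with $|g_j|=\mu$. Let $q$ have $j$-th entry $g_j/\mu$ and all other entries zero. For $x$ near $\hat x$, put
$$\beta=\|x_S\|_1,\qquad x'=x_{S^c}+\beta q,\qquad \Delta=x'-x=\beta q-x_S .$$
We have $|x'_j|\le|x_j|+\beta$. Merging all entries of $S$ into entry $j$ and then shrinking shows that $h(x')\le h(x)$.

Also, $\langle g,\Delta\rangle\ge(\mu-\gamma)\beta$ and $\|\Delta\|_2\le2\beta$. As $x\to\hat x$, we have $A^\top(y-Ax)\to g$ and $\beta\to0$. Hence
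$$
\begin{aligned}
\|y-Ax'\|_2^2-\|y-Ax\|_2^2&=-2\langle A^\top(y-Ax),\Delta\rangle+\|A\Delta\|_2^2\\
&\le-2\beta\,(\mu-\gamma-o(1)),
\end{aligned}
$$
which is nonpositive near $\hat x$. Finally, $x'_S=0$, so $x^*-x'$ is feasible in (7). By (9),
$$F(x)\ge F(x')=G(x^*-x')\ge V(\tau)=F(\hat x).\qquad∎$$

### 6.3. Proof of Corollary 1

Apply Theorem 1 with $S$ indexing the $k$ largest entries of $w$, and note that $\|\hat x-x^*\|_1\ge\|x^*\|_1$. This gives
$$E_h(\rho)\ge\|w\|_{[k]}-\psi_k(w)\quad\text{whenever }\|Aw\|_2\le\rho .$$
Scaling $w$ proves (b) and the first claim of (a).

Under the NSP, compactness of the unit sphere gives $c,C>0$ with $\|z\|_{[k]}-\psi_k(z)\le C\|Az\|_2-c\|z\|_1$ for all $z$. For the LASSO error $z=\hat x-x^*$, the inequality $F(\hat x)\le F(x^*)$ then yields
$$\|Az\|_2^2\le\lambda(C\|Az\|_2-c\|z\|_1).$$
Thus $\|z\|_1\le\lambda C^2/(4c)$, which completes (a).

Part (c) follows from (a) and [1, Theorem 10.11]. That theorem states that if every $2s$-sparse vector is a minimizer of its BP problem, then $m\ge s\ln(n/(4s))/\ln9$. ∎

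### 6.4. Proof of Theorem 2

Put $\delta_0=\sqrt{1-1/\alpha}\ge1/2$ and $a=1+\delta_0$. Let
$$N=\lceil k/(1-\delta_0)\rceil=\lceil a\alpha k\rceil,\qquad b=N/k-1\ge1 .$$
For large $k$, we have $\lceil\alpha k\rceil\le N\le n$.

*Step 1: a closed cycle.* Let $S_1,\dots,S_N$ be the cyclic shifts of $\{1,\dots,k\}$ within $\{1,\dots,N\}$. Let $x^{(j)}$ equal $M$ on $S_j$ and zero elsewhere, and let $\bar p$ be the average of these signals. For $\eta\in(0,1)$, define
$$p_0=\frac{\sum_{j}(1-\eta)^{N-j}x^{(j)}}{\sum_j(1-\eta)^{N-j}},\qquad p_j=(1-\eta)p_{j-1}+\eta x^{(j)} .$$
Each step moves toward a signal, and yet $p_N=p_0$. All $p_j$ tend to $\bar p$ as $\eta\to0$.

Put $z_j=p_j-x^{(j)}$. Its limit $\bar p-x^{(j)}$ is $Mk/N$ times a vector with $k$ entries equal to $-b$, $bk$ entries equal to $1$, and zeros elsewhere. Thus
$$\frac{\|\bar p-x^{(j)}\|_2^2}{\|x^{(j)}\|_2^2}=\frac b{1+b}\ge\frac12 .$$
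The $\lceil\alpha k\rceil$ largest entries of this limit carry the fraction
$$\theta=\frac{b^2k+\lceil\alpha k\rceil-k}{b^2k+bk}$$
of its squared norm. As $k\to\infty$, we have $b\to\delta_0/(1-\delta_0)$. Substituting $\alpha=1/(1-\delta_0^2)$ gives $\theta\to2\delta_0/(1+\delta_0)$, so that $a(1-\theta)\to1-\delta_0$.

Choose $A_j\in\mathbb R^{(n-1)\times n}$ with $A_j^\top A_j=a(I-z_jz_j^\top/\|z_j\|_2^2)$. Let $\theta_j$ be the corresponding fraction for $z_j$. By Cauchy–Schwarz, every $\lceil\alpha k\rceil$-sparse $x$ satisfies
$$a(1-\theta_j)\|x\|_2^2\le\|A_jx\|_2^2\le a\|x\|_2^2 .$$
Take $k$ large and then $\eta$ small. For every $j$, we then have $\delta_{\lceil\alpha k\rceil}(A_j)<\delta$ and $\|z_j\|_2\ge0.7\|x^{(j)}\|_2$, and $z_j$ has support exactly $\{1,\dots,N\}$.

*Step 2: one step of the cycle is not downhill.* Define
$$H(p)=\min_x\ \{L(a\|x-p\|_2^2)+h(x)\}.$$
The minimum is attained, and the minimizers are locally bounded in $p$, so $H$ is continuous. Since $p_N=p_0$, some $j$ satisfies $H(p_j)\ge H(p_{j-1})$. Set $A=A_j$, $x^*=x^{(j)}$ and $p(\xi)=x^*+\xi z_j$. Then $p_j=p(1)$ and $p_{j-1}=p(\xi_1)$, where $\xi_1=1/(1-\eta)>1$.

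We claim that $H(p(\xi))\ge H(p(\xi_1))$ for large $\xi$. If not, there is a sequence $\xi\to\infty$ with $H(p(\xi))<H(p(\xi_1))$. The corresponding minimizers $x_\xi$ stay within a bounded distance of $p(\xi)$, and $h(x_\xi)$ stays bounded. This is impossible if $h$ is coercive.

If $h$ is nondecreasing in $|x|$, consider $x_\xi-(\xi-\xi_1)z_j$. This vector is bounded, and it differs from $x_\xi$ only in the first $N$ entries, where $x_\xi$ diverges. Its penalty is therefore eventually at most $h(x_\xi)$. This gives $H(p(\xi_1))\le H(p(\xi))$, a contradiction, and the claim follows.

Hence, for large $\xi_2$, the minimum of $H(p(\cdot))$ over $[1,\xi_2]$ is attained at an interior point $\xi_0$.

*Step 3: back to (2).* Let $\hat x$ attain $H(p(\xi_0))$. For $\xi$ near $\xi_0$,
$$L(a\|\hat x-p(\xi)\|_2^2)+h(\hat x)\ge H(p(\xi))\ge H(p(\xi_0)).$$
So $p(\xi_0)$ is the projection of $\hat x$ onto the line $p(\mathbb R)$. For any $x$ with projection $p(\xi)$, we have $\|y-Ax\|_2^2=a\|x-p(\xi)\|_2^2$. When $x$ is near $\hat x$, the parameter $\xi$ is near $\xi_0$, and so
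$$F(x)\ge H(p(\xi))\ge H(p(\xi_0))=F(\hat x).$$
Moreover, $\|\hat x-x^*\|_2\ge\xi_0\|z_j\|_2\ge0.7\|x^*\|_2$.

For the equality-constrained problem, the feasible set is the line $p(\mathbb R)$. It suffices to run Step 2 with $h$ in place of $H$ and $x_\xi=p(\xi)$. Lower semicontinuity ensures that the minimum over $[1,\xi_2]$ is attained. ∎

### 6.5. Proof of Proposition 1

Choose $w\in\ker A$ and $|S|\le k$ with $\|w_S\|_1=1$ and $\theta=\|w_{S^c}\|_1<1$. Let $s$ be supported on $S$, with $s_i\in\{\pm1\}$ and $s_iw_i=|w_i|$ there.

If $u_i=0$, merging gives $\phi(u+\eta e_j)\le\phi(u+\eta e_i)$ for $\eta>0$. Hence, whenever $u_S=0$, there is an $\omega>0$ such that
$$\partial_i\phi(u)=\omega\ \ (i\in S),\qquad 0\le\partial_j\phi(u)\le\omega\ \ (j\notin S). \tag{10}$$

(a) Given $t>0$, let $z$ minimize $h(z_{S^c})$ subject to $Az=0$ and $\langle s,z\rangle\ge t$. A minimizer exists by the argument in Step 1 of Appendix 6.2. Set $x^*=z_S$ and $\hat x=-z_{S^c}$, so that $\|x^*\|_1\ge t$.

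Let $x$ be near $\hat x$ with $Ax=Ax^*$, and put $\beta=\|x_S\|_1$. The vector $x^*-x+\beta w$ satisfies both constraints on $z$. By optimality of $z$, the mean value theorem and (10),
$$h(\hat x)\le h(x_{S^c}-\beta w_{S^c})\le h(x)-\omega\beta\,(1-\theta-o(1))\le h(x).$$

(b) Write $g=2L'(\|y-A\hat x\|_2^2)A^\top(y-A\hat x)$. Criticality of $\hat x$ means that $|g_i|\le\partial_i\phi(|\hat x|)$ for all $i$, with $g_i=\operatorname{sgn}(\hat x_i)\,\partial_i\phi(|\hat x|)$ when $\hat x_i\neq0$.

Suppose that the rule $\hat x(\cdot)$ is continuous and has bounded error. For $\eta\in(0,1)$, consider the map $x^*\mapsto x^*-\hat x(x^*)_S+\eta s$ on vectors supported in $S$. It is continuous, and its range is bounded uniformly in $\eta$. Brouwer's theorem gives a fixed point, at which $\hat x(x^*)_S=\eta s$.

Let $\eta\to0$ along a sequence on which $x^*$ and $\hat x$ converge. In the limit, (10) gives $g_S=\omega s$ and $|g_j|\le\omega$ for $j\notin S$. Since $g$ is in the range of $A^\top$, we get $0=\langle g,w\rangle\ge\omega(1-\theta)>0$, a contradiction. ∎

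### 6.6. Proof of Proposition 2

Let $F$ denote the objective in (5).

Assume (6), and let $\hat x$ be a local minimizer. Let $J$ index its $k$ largest entries. The convex function $\|Ax^*-Ax\|_2+\lambda\|x_{J^c}\|_1$ majorizes $F$ and touches it at $\hat x$, so $\hat x$ minimizes it globally. Compare its values at $\hat x$ and $x^*$. With $z=x^*-\hat x$ and $S$ the support of $x^*$, we obtain
$$\|Az\|_2\le\lambda\big(\|z_{S\setminus J}\|_1-\|z_{(S\cup J)^c}\|_1\big)\le\lambda\big(\|z\|_{[k]}-\psi_{2k}(z)\big).$$
Hence $z=0$.

Conversely, let $w\ne0$ violate (6). Let $S$ index its $k$ largest entries, and let $s=\operatorname{sgn}(w_S)$. The function
$$G(z)=\|Az\|_2+\lambda\psi_k(z_{S^c})$$
is a minimum of finitely many seminorms. It therefore attains its minimum $\gamma$ over $\{\langle s,z\rangle=1\}$ at some $z$. Testing with $w/\|w_S\|_1$ gives $\gamma\le\lambda$, and homogeneity gives $G(z')\ge\gamma\langle s,z'\rangle$ for all $z'$. Set $x^*=z_S$ and $\hat x=-z_{S^c}$. Then $\hat x\ne x^*$ and $F(\hat x)=\gamma$.

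Suppose that $\hat x$ has at least $k$ nonzero entries. For $x$ near $\hat x$, the $k$ largest entries of $x$ lie outside $S$, so
$$F(x)=G(x^*-x)+\lambda\|x_S\|_1\ge\gamma(1-\|x_S\|_1)+\lambda\|x_S\|_1\ge\gamma .$$
Otherwise, changing any one entry of $z$ outside $S$ keeps $\psi_k(z_{S^c})=0$. By optimality, $Az$ is orthogonal to all columns outside $S$. These span the range of $A$, so $Az=0$ and $F(\hat x)=0$. In both cases, $\hat x$ is a local minimizer. ∎

### 6.7. Proof of Proposition 3

We have $\mathcal B(D)=0$. The signal $X^*=ne_1e_1^\top$ has nuclear norm $n$, while $X^*-D$ has the same measurements and nuclear norm $n-1$. This proves the first claim.

Now let $X^*$ have rank at most $k$. It is a global minimizer. Let $\hat X$ be any local minimizer. The loss is 1-Lipschitz. If $\hat X$ had rank above $k$, lowering its smallest nonzero singular value by a small $\eta$ would lower the objective by at least $(\lambda-1)\eta$. This is the argument of [2, Proposition 2]. Hence $\hat X$ has rank at most $k$ and locally minimizes the loss among such matrices.

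Put $W=D^{-1}\hat X$, $W^*=D^{-1}X^*$, $Z=W-W^*$ and $b=\operatorname{tr}(Z)/n$. Note that
$$\|\mathcal B(X-X^*)\|_F=\min_{b'}\|D^{-1}X-W^*-b'I\|_F,$$
and that $b'=b$ is optimal at $X=\hat X$. Multiplication by $D$ preserves rank. Thus $W$ locally minimizes the distance to $Y=W^*+bI$ among matrices of rank at most $k$.

Such a local minimizer is global. Indeed, $W=PY$ for a rank-$k$ orthogonal projector $P$ that locally maximizes $\operatorname{tr}(PYY^\top)$, and any such $P$ projects onto a leading eigenspace of $YY^\top$.

Comparing $W$ with $W^*$ now gives $\|Z-bI\|_F\le\|bI\|_F$. Since $Z$ has rank at most $2k$,
$$\|Z\|_F^2\le2b\operatorname{tr}(Z)=\tfrac2n\operatorname{tr}(Z)^2\le\tfrac{4k}n\|Z\|_F^2 .$$
As $n>4k$, we conclude that $Z=0$ and $\hat X=X^*$. ∎
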